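# The Cost of Recovering Word Senses in Log-Linear Models, with Applications to the Linearity Assertion

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora et al. (2018) argue that the embedding of a polysemous word is the frequency-weighted sum of its sense vectors, and is a linear image of its average context vector. Their analysis idealizes the vocabulary and lets the corpus grow without bound. This paper determines what is possible with $N$ words and finite text, in the log-linear model with senses in the unit ball of $\mathbb R^d$.

Let $N\le e^{\sqrt d}$, let $\varepsilon$ be small, and let windows have at most $d/\log^2N$ words. Then recovering a sense of frequency $f$ to accuracy $\varepsilon$ takes $\Omega\big(d^2/(f^2\varepsilon^2\log^2N)\big)$ context words in the worst case, for *every* choice of word vectors and *every* algorithm. An explicit vocabulary attains this bound by plain averaging, provided $N\ge d^{11}$ and $\varepsilon\ge\log^2N/(20d)$.

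Linearity can also fail with infinite text. In every isotropic vocabulary of size $e^{o(\sqrt d)}$, some word with one rare sense and one void sense has a maximum likelihood embedding nearly orthogonal to the span of its senses.

## 1 Introduction

*Word embeddings* give a single vector to a word such as *crane*, which may denote a bird or a machine. The *Linearity Assertion* of Arora et al. (2018) says that the senses survive inside this vector:

$$v_{crane}\approx f_1c_1+f_2c_2+\cdots, \tag{1}$$

where the $c_i$ are the sense vectors and the $f_i$ their relative frequencies. Their Theorem 1 shows that a fixed matrix $A$ maps the average context vector of a word to its embedding. Their Theorem 2 deduces (1) in the limit of a long corpus. The same recipe is used to embed rare words from a few examples (Khodak et al., 2018).

Both theorems assume that the partition function is that of a Gaussian cloud of word vectors. If context vectors really were standard Gaussians centered at the sense, averaging $O(d)$ of them would locate it to constant accuracy. A finite vocabulary faces a conflict. Short word vectors make each context word uninformative. Long ones let a few words take over the softmax and hide the rest of the sense. One might hope to escape by using vectors on many scales, by tuning biases, or by replacing averaging with a better method of Word Sense Induction (WSI).

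The current paper shows that none of these improves the worst-case rate. Section 2 considers any log-linear vocabulary of $N\le e^{\sqrt d}$ words, senses in the unit ball, and windows of at most $d/\log^2N$ words. Recovering a sense of frequency $f$ to a small accuracy $\varepsilon$ then needs

$$T=\Omega\left(\frac{d^2}{f^2\varepsilon^2\log^2N}\right) \tag{2}$$

context words in the worst case, even if the word's other sense is given. So the Gaussian rate $T=O(d)$ requires $e^{\Omega(\sqrt d)}$ words.

Section 3 matches (2) for $N\ge d^{11}$ and $\varepsilon\ge\log^2N/(20d)$, using an explicit vocabulary and the averaging method of Arora et al. In this range their method has the optimal rate among all vocabularies and algorithms. Section 4 shows that for isotropic vocabularies of size $e^{o(\sqrt d)}$, maximum likelihood embeddings violate (1) for some words even with infinite text.

Earlier studies of (1) derive it when pointwise mutual information is small (Naito et al., 2021) or test it experimentally (Mu et al., 2017). Park et al. (2026) explain why mixing softmax distributions differs from averaging their parameters. Known limits of the softmax include its rank (Yang et al., 2018) and the accuracy of self-normalization (Andreas et al., 2015).

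The result closest to (2) is that of Barnes et al. (2020). They show that $k$ bits of a sample carry Fisher information of trace $O(k^2)$, provided the score has bounded subexponential norm. An arbitrary vocabulary satisfies no such hypothesis. To our knowledge, the only earlier bound valid for all vocabularies is the counting bound, which is $\Omega(d/\log N)$ at constant accuracy.

## 2 A Lower Bound for Every Vocabulary

The difficulty is that the word vectors are unrestricted. We first use a variational problem to find a sense near which context words say little. We then show that the likely words at this sense have short vectors, apart from a few directions.

### 2.1 Finite Vocabulary Model

A *vocabulary* consists of $N$ words, with arbitrary vectors $v_w\in\mathbb R^d$ and biases $b_w\in\mathbb R$. A *sense* is a vector $c$ with $|c|\le1$. Its context distribution and average context vector are

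$$P_c(w)=\frac{\exp(\langle c,v_w\rangle+b_w)}{Z_c},\qquad u(c)=\sum_wP_c(w)\,v_w. \tag{3}$$

Each occurrence of a polysemous word independently selects sense $c_i$ with probability $f_i$. It then produces a window of $n$ independent words from $P_{c_i}$. We write $T$ for the total number of context words observed.

**Note: Relation to the original model.** Equation (3) is the emission law of Arora et al. (2016; 2018), with a sense represented by a discourse vector, as in their WSI method. In their Gaussian walk model, a single word co-occurring with a given sense also has a law of the form (3), under their partition function assumption. We do not treat windows with further dependence between words. The radius $1$ is only a normalization, since the $v_w$ may be rescaled.

Logarithms are natural and $L=\log N$. Throughout this section $d\ge16$ and $1\le L\le\sqrt d$. The letter $C$ denotes absolute constants that may change from line to line.

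A density $e^{-U}$ is *$\beta$-strongly log-concave* if $\nabla^2U\succeq\beta I$. It then satisfies the Poincaré inequality $\operatorname{Var}\phi\le\beta^{-1}\mathbb E|\nabla\phi|^2$ (Brascamp and Lieb, 1976). In particular, its covariance is at most $I/\beta$.

### 2.2 Finding an Uninformative Sense

Put $R=\sqrt{8L}$ and $Q_\theta=P_{\theta/R}$ for $\theta\in\mathbb R^d$.

**Lemma 1.** *There are a point $\bar\theta$, a subspace $V$ of codimension at most $\log_2N\le d/2$, and a centered $1$-strongly log-concave probability measure $\nu$ on $V$ with the following properties. Let $\gamma$ be the standard Gaussian on $V$, and put*

$$q=Q_{\bar\theta},\qquad x_w=\frac1R\,\Pi_V\Big(v_w-\sum_{w'}q_{w'}v_{w'}\Big),\qquad\Lambda(x)=\log\mathbb E_{\theta\sim\nu}\,e^{\langle\theta,x\rangle}.$$

*(a) $\mathrm{KL}(\nu\|\gamma)+|\bar\theta|^2/2\le L$, and $\nu$ has density at most $N(2\pi)^{-\dim V/2}$.*

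*(b) $\operatorname{Cov}(\nu)\succeq I/8$.*

*(c) $\Lambda\big(\sum_wq'_wx_w\big)\le\mathrm{KL}(q'\|q)$ for every distribution $q'$ on words.*

*(d) $|x|/200-1\le\Lambda(x)\le|x|^2/2$ for all $x\in V$.*

*Proof.* For a distribution $q$ on words and an affine subspace $F$ of dimension $k$, define

$$\Phi(q,F)=2^{-(d-k)}(2\pi)^{-k/2}\int_F\exp\Big(-\tfrac12|\theta|^2-\mathrm{KL}(q\|Q_\theta)\Big)\,d\theta .$$

Let $o$ be the point of $F$ nearest the origin. For each $k$, the function $\Phi$ is continuous and at most $2^{-(d-k)}e^{-|o|^2/2}$. Hence a maximizer $(q,F)$ exists. Since $\sum_w\Phi(\delta_w,\mathbb R^d)=1$, the maximum is at least $1/N$. This gives $d-k\le\log_2N$.

Let $\mu$ be the probability measure on $F$ proportional to the integrand. Let $\bar\theta$ be its mean, let $V=F-\bar\theta$, and let $\nu$ be $\mu$ translated by $-\bar\theta$. The function $\mathrm{KL}(q\|Q_\theta)$ is convex in $\theta$, so $\nu$ is $1$-strongly log-concave. The identity $q=Q_{\bar\theta}$ is proved with (c).

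(a) Let $\gamma_F$ be the standard Gaussian on $F$ centered at $o$. From $\Phi\ge1/N$ we get $d\mu/d\gamma_F\le Ne^{-|o|^2/2}$. This gives the density bound, and also

$$\mathrm{KL}(\nu\|\gamma)+\tfrac12|\bar\theta-o|^2=\mathrm{KL}(\mu\|\gamma_F)\le L-\tfrac12|o|^2 .$$

Now use $|\bar\theta|^2=|o|^2+|\bar\theta-o|^2$.

(b) Fix a unit vector $\omega\in V$, and let $\varphi$ be the density of $\langle\theta,\omega\rangle$ under $\mu$. Replacing $F$ by its slice $\{\langle\theta,\omega\rangle=s\}$ multiplies $\Phi$ by $\sqrt{2\pi}\,\varphi(s)/2$. By maximality, $\varphi\le2/\sqrt{2\pi}$. A density bounded by $M$ has variance at least $1/(12M^2)$, which here is $\pi/24>1/8$.

(c) The difference $\mathrm{KL}(q\|Q_\theta)-\mathrm{KL}(q'\|Q_\theta)$ is affine in $\theta$, because the partition function cancels. Its gradient is $y=\sum_w(q'_w-q_w)v_w/R$. Therefore

$$0\ge\log\frac{\Phi(q',F)}{\Phi(q,F)}=\mathrm{KL}(q\|Q_{\bar\theta})-\mathrm{KL}(q'\|Q_{\bar\theta})+\Lambda(\Pi_Vy).$$

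Jensen's inequality gives $\Lambda\ge0$, so the choice $q'=Q_{\bar\theta}$ forces $q=Q_{\bar\theta}$. The display then becomes (c).

(d) The Hessian of $\Lambda$ is the covariance of an exponential tilt of $\nu$, so it is at most $I$. This gives the upper bound.

For the lower bound let $\xi=\langle\theta,x/|x|\rangle$ with $\theta\sim\nu$. Then $1/8\le\mathbb E\xi^2\le1$, and the Poincaré inequality gives $\mathbb E\xi^4\le5$. By Hölder's inequality,

$$\mathbb E\xi_+=\tfrac12\mathbb E|\xi|\ge\tfrac12(\mathbb E\xi^2)^{3/2}(\mathbb E\xi^4)^{-1/2}\ge1/200 .$$

Hence $2e^{\Lambda(x)}\ge e^{\Lambda(x)}+1\ge\mathbb Ee^{|x|\xi_+}\ge e^{|x|/200}$. ∎

**Note: Interpretation.** If $\nu$ were standard Gaussian, (c) would give $|x_w|^2\le2\log(1/q_w)$, so a typical word would have $|x_w|^2=O(L)$. This is the bound we need. But $\nu$ may be cut off sharply in the direction of $x_w$, and (d) gives only $O(L^2)$. The next two subsections remove the extra factor of $L$.

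### 2.3 A Minoration Inequality

For a random vector $X$ in $V$, let $\operatorname{mmse}_X(s)=\mathbb E\big|X-\mathbb E[X\mid\sqrt sX+G]\big|^2$, where $G\sim\gamma$ is independent of $X$. This function is nonincreasing in $s$. We also use the Gaussian channel bound

$$I(X;\sqrt sX+G)\le\tfrac s2\,\mathbb E|X-\mathbb EX|^2. \tag{4}$$

We recall stochastic localization (Eldan, 2013; Lee and Vempala, 2017; El Alaoui and Montanari, 2022). Let $\pi$ be boundedly supported or strongly log-concave, and let $B$ be a standard Brownian motion. There is a process of probability measures

$$\pi_r(dz)\propto e^{\langle y_r,z\rangle-r|z|^2/2}\,\pi(dz),$$

adapted to $B$, such that $\pi_r$ is distributed as the posterior of $Z\sim\pi$ given $\sqrt rZ+G$. Its mean $m_r$ and covariance $S_r$ satisfy

$$dm_r=S_r\,dB_r,\qquad dS_r=\sum_iH_{i,r}\,dB^i_r-S_r^2\,dr, \tag{5}$$

where $H_{i,r}=\int(z-m_r)_i\,(z-m_r)(z-m_r)^\top\pi_r(dz)$.

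**Lemma 2.** *Let $X$ be a bounded random vector in $V$, and let $g=\mathbb E|X-\mathbb EX|^2$. For all $s>0$ and $0<t\le1/32$,*

$$\frac{\sqrt{st}}{16}\operatorname{mmse}_X(s)\le\mathbb E\Lambda(X)+\frac{sg}2+C_1\sqrt{gLt^3},$$

*where $C_1$ is an absolute constant.*

*Proof.* Localize $\nu$, and let $M_r=\sum_i\int_0^rH_{i,\rho}\,dB^i_\rho$ be the martingale part of $S_r$. The measure $\nu_r$ is $(1+r)$-strongly log-concave. So $D_r=I/(1+r)-S_r$ is positive semidefinite, and $M_r$ is bounded for $r\le t$.

*Step 1: the second moment of $M_r$.* Let $\gamma_r$ be the tilt of $\gamma$ by the same $y_r$ and $r$. It is Gaussian with covariance $I/(1+r)$. The chain rule for relative entropy and Lemma 1(a) give $\mathbb E\,\mathrm{KL}(\nu_r\|\gamma_r)\le L$.

Let $\sigma_j\in(0,1]$ be the eigenvalues of $(1+r)S_r$. Since Gaussians maximize entropy for a given covariance,

$$\mathrm{KL}(\nu_r\|\gamma_r)\ge\tfrac12\sum_j(\sigma_j-1-\log\sigma_j)\ge\tfrac14\sum_j(1-\sigma_j)^2 .$$

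Thus $\mathbb E\|D_r\|_F^2\le4L$. By (5),

$$M_r=D_0-D_r-\int_0^r\Big(\frac I{(1+\rho)^2}-S_\rho^2\Big)d\rho ,$$

and the integrand has Frobenius norm at most $2\|D_\rho\|_F$. Hence $\mathbb E\operatorname{tr}M_r^2\le25L$ for $r\le t$.

*Step 2: the sixth moment.* Fix a unit vector $\omega$ and put $H=\sum_i\omega_iH_{i,r}$. Let $z$ be a sample from $\nu_r$ minus its mean. The Poincaré inequality gives

$$\|H\|_F^2=\mathbb E\big[\langle z,\omega\rangle\,z^\top Hz\big]\le\sqrt{\operatorname{Var}(z^\top Hz)}\le2\|H\|_F .$$

The third moment tensor is symmetric, so $\|H\|_F^2=\omega^\top\big(\sum_iH_{i,r}^2\big)\omega$. Therefore $\sum_iH_{i,r}^2\preceq4I$.

For symmetric $M,H$, even $p$ and $0\le j\le p-2$, we have $\operatorname{tr}(M^jHM^{p-2-j}H)\le\operatorname{tr}(M^{p-2}H^2)$. To see this, diagonalize $M$ and apply the weighted AM–GM inequality. Itô's formula now gives

$$\frac d{dr}\mathbb E\operatorname{tr}M_r^p\le2p(p-1)\,\mathbb E\operatorname{tr}M_r^{p-2}.$$

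Taking $p=4$ and then $p=6$ yields $\mathbb E\operatorname{tr}M_r^6\le CLr^2$.

Let $\Xi_r\succeq0$ be the negative part of $M_r+I/32$. Then $\|\Xi_r\|_F^2\le32^4\operatorname{tr}M_r^6$. Also $S_r\succeq I/8+M_r-I/32$, by (5) and Lemma 1(b). Consequently

$$S_r\succeq\frac I{16}-\Xi_r,\qquad\int_0^t\mathbb E\|\Xi_r\|_F^2\,dr\le C_1^2Lt^3. \tag{6}$$

*Step 3: a coupling.* Put $\alpha=\sqrt{s/t}$, and localize the law of $\alpha X$ with the same Brownian motion $B$. Let $\hat X_r$ and $\Gamma_r$ be the resulting mean and covariance of $X$. Then $d\hat X_r=\alpha\Gamma_r\,dB_r$, and for $r\le t$,

$$\mathbb E\operatorname{tr}\Gamma_r=\operatorname{mmse}_X(\alpha^2r)\ge\operatorname{mmse}_X(s),\qquad\alpha^2\int_0^t\mathbb E\|\Gamma_r\|_F^2\,dr=\mathbb E|\hat X_t-\mathbb EX|^2\le g .$$

Given $B$, draw $\theta$ and $X$ independently from the two localized measures at time $t$. Then $\theta\sim\nu$, and $X$ has its original law. By Itô's isometry, (6) and Cauchy–Schwarz,

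$$\mathbb E\langle\theta,X\rangle=\alpha\int_0^t\mathbb E\operatorname{tr}(S_r\Gamma_r)\,dr\ge\frac{\sqrt{st}}{16}\operatorname{mmse}_X(s)-C_1\sqrt{gLt^3}.$$

In the other direction, the Gibbs variational inequality, applied conditionally on $X$, gives $\mathbb E\langle\theta,X\rangle\le\mathbb E\Lambda(X)+I(\theta;X)$. Finally,

$$I(\theta;X)\le I(B;X)=I(X;\sqrt sX+G)\le sg/2.\qquad∎$$

**Relationship to earlier uses of localization.** Comparing log-concave and Gaussian vectors by localization follows Eldan and Lehec (2014) and Bizeul and Klartag (2025). Coupling through a common Brownian motion is as in Eldan et al. (2020), and trace potentials are as in Lee and Vempala (2017). For Gaussian $\nu$, Step 3 is an information-theoretic form of Sudakov minoration; compare Liu (2025) and Zadik (2026). What matters here is that the error depends on $L$ and not on $d$, and that it has the power $t^3$.

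### 2.4 Likely Words Have Short Vectors

**Lemma 3.** *Let $\Delta>0$, suppose $U=\{w:\Delta\le|x_w|<2\Delta\}$ is nonempty, and put $a=1+\log(1/q(U))$. Then $\Delta^2\le Ca(a+L)$.*

*Proof.* Draw $w$ from $q$ conditioned on $U$, and put $L'=a+L$. For any random variable $W$ jointly distributed with $w$, define

$$X_W=\mathbb E[x_w\mid W],\qquad g(W)=\mathbb E|X_W-\mathbb Ex_w|^2,\qquad h(W)=a+I(w;W)\le L'.$$

Apply Lemma 1(c) to the law of $w$ given $W$, and average over $W$. Together with Lemma 1(d), this gives

$$\mathbb E\Lambda(X_W)\le h(W)-1,\qquad\mathbb E|X_W|\le200\,h(W). \tag{7}$$

Let $\rho=\sup_Wg(W)/\sqrt{h(W)}$, which is at most $4\Delta^2$. We claim that

$$\rho\le C\big(\Delta\sqrt a+\sqrt{L'}\big). \tag{8}$$

Assume $\rho>0$, and choose $W$ whose values $g,h$ satisfy $g\ge\rho\sqrt h/2$.

Suppose first that $h\le32a$. Since $|X_W|\le2\Delta$, (7) gives $g\le400\Delta h$. Hence $\rho\le800\Delta\sqrt{32a}$.

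Now suppose that $h>32a$. Put $s=h/(16g)$ and $Y=\sqrt sX_W+G$. By (4), $h(Y)\le a+h/32\le h/16$. The definition of $\rho$ then gives $g(Y)\le\rho\sqrt h/4\le g/2$. Since $X_Y=\mathbb E[X_W\mid Y]$, we obtain

$$\operatorname{mmse}_{X_W}(s)=g-g(Y)\ge g/2 .$$

Apply Lemma 2 to $X_W$ with $t=\tau\sqrt{h/L'}$, where $\tau=\min\{1/32,\,1/(256C_1)\}$. Using (7),

$$\frac{\sqrt{ght}}{128}\le2h+C_1\sqrt{gL't^3}\le2h+\frac{\sqrt{ght}}{256}.$$

Thus $g\le Ch/t\le C\sqrt{hL'}$, so $\rho\le C\sqrt{L'}$. This proves (8).

A constant $W$ in (7) gives $|\mathbb Ex_w|\le200a$. The choice $W=w$ therefore gives

$$\Delta^2-(200a)^2\le g(w)\le\rho\sqrt{L'}\le C\big(\Delta\sqrt{aL'}+L'\big).$$

Since $1\le a\le L'$, it follows that $\Delta^2\le CaL'$. ∎

**Lemma 4.** *There is an absolute constant $\kappa>0$ such that, whenever $\lambda>0$ and $\lambda^2L\le\kappa$,*

$$\mathbb E_{\theta\sim\nu}\,\chi^2(Q_{\bar\theta+\lambda\theta}\,\|\,q)\le C\lambda^2L .$$

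*Proof.* For $\theta\in V$, the probability $Q_{\bar\theta+\lambda\theta}(w)$ is proportional to $q_we^{\lambda\langle x_w,\theta\rangle}$. The normalizer is at least $1$ by Jensen's inequality. So the left side is at most

$$\sum_wq_w\big(e^{\Lambda(2\lambda x_w)}-1\big). \tag{9}$$

Call $w$ *near* if $|x_w|\le1000L$. For $\Delta\le1000L$, Lemma 3 gives $q(U)\le\exp(1-\Delta^2/(C_2L))$ with $C_2$ absolute. Put $\beta=1/(8C_2L)$. Summing over the shells $\Delta=2^j\sqrt L$,

$$\sum_{w\text{ near}}q_we^{\beta|x_w|^2}\le e^{\beta L}+\sum_{j\ge0}e^{1-4^j/(2C_2)}\le C .$$

Choose $\kappa$ so that $2\lambda^2\le\beta$ and $\lambda\le1/8$. By Lemma 1(d) and convexity,

$$e^{\Lambda(2\lambda x_w)}-1\le e^{2\lambda^2|x_w|^2}-1\le(2\lambda^2/\beta)\,e^{\beta|x_w|^2}.$$

Hence the near words contribute at most $C\lambda^2L$ to (9).

For any other word put $\ell=\log(1/q_w)$. Lemma 1(c) and (d) give $\ell\ge\Lambda(x_w)\ge|x_w|/250\ge4L$. The number $y=\Lambda(2\lambda x_w)$ is at most $2\lambda\ell\le\ell/4$ by convexity. It is also at most $C\lambda^2\ell^2$ by Lemma 1(d). Therefore

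$$q_w(e^y-1)\le q_w\,ye^y\le C\lambda^2\ell^2e^{-3\ell/4}\le C\lambda^2e^{-\ell/4}\le C\lambda^2/N .$$

These words contribute at most $C\lambda^2$ in total. ∎

### 2.5 Proof of the Lower Bound

**Theorem 1 (Main).** *There are absolute constants $\varepsilon_0,\kappa_0>0$ such that the following holds. Let $d\ge16$, $3\le N\le e^{\sqrt d}$, $1\le n\le d/\log^2N$, $0<f\le1$ and $0<\varepsilon\le\varepsilon_0$. Every vocabulary of $N$ words has a sense $c_0$ with this property.*

*Consider a word with senses $c_0$ and $c$, of frequencies $1-f$ and $f$. An algorithm is given the vocabulary, $c_0$, $f$, and $T$ context words in windows of length $n$. If for every sense $c$ it returns a vector within distance $\varepsilon$ of $c$ with probability at least $1/2$, then*

$$T\ge\kappa_0\,\frac{d^2}{f^2\varepsilon^2\log^2N}.$$

*Proof.* Take $c_0=\bar\theta/R$. Then $P_{c_0}=q$, and $|c_0|\le1/2$ by Lemma 1(a). Put

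$$\lambda=20\varepsilon R/\sqrt d,\qquad c=(\bar\theta+\lambda\theta)/R,\qquad\theta\sim\nu .$$

We have $\lambda^2L=3200\,\varepsilon^2L^2/d\le\kappa$ if $\varepsilon_0$ is small. By Lemma 4 and Markov's inequality, with probability at least $1/2$ both

$$|\theta|^2\le4d\qquad\text{and}\qquad\chi^2(P_c\|q)\le\zeta:=C\varepsilon^2L^2/d .$$

Condition on this event to obtain a prior on $c$. Under this prior $|c|\le1/2+40\varepsilon\le1$, so $c$ is a sense.

First we bound the information the algorithm needs. A ball of radius $\varepsilon$ for $c$ corresponds to a ball of radius $\sqrt d/20$ for $\theta$. Let $k=\dim V\ge d/2$. A $k$-dimensional ball of radius $r$ has volume at most $(2\pi er^2/k)^{k/2}$. By the density bound in Lemma 1(a), every ball of radius $\varepsilon$ has prior mass at most

$$2N(2e/400)^{k/2}\le2e^{L-d}\le e^{-d/2}.$$

Fano's inequality therefore gives $I(c;\text{data})\ge d/4-\log2\ge d/8$.

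Next we bound the information the data supply. One window has law $\mathcal W_c=(1-f)q^{\otimes n}+fP_c^{\otimes n}$. For small $\varepsilon_0$ we have $n\zeta\le1$, so

$$\mathrm{KL}(\mathcal W_c\|q^{\otimes n})\le\chi^2(\mathcal W_c\|q^{\otimes n})\le f^2\big((1+\zeta)^n-1\big)\le2f^2n\zeta .$$

There are $T/n$ windows, independent given $c$. Hence $I(c;\text{data})\le2f^2T\zeta$. Comparing the two bounds proves the theorem. ∎

**Note: Interpretation.** Let $\lambda\to0$ in Lemma 4 and use Lemma 1(b). It follows that every softmax with $3\le N\le e^{\sqrt d}$ outputs has a point in the unit ball where the Fisher information has trace $O(\log^2N)$, once $\log_2N$ directions are removed. Eldan (2020) decomposes any measure into pieces of small covariance, but those pieces need not belong to the family (3).

**Note: The log-linear form matters.** A small alphabet alone does not cause the bound. With $2d+1$ words, give word $(i,\pm)$ probability $\max(\pm c_i,0)^2$, and give the remaining mass to the last word. For $f=1$, square roots of the empirical frequencies then recover $c$ from $O(d/\varepsilon^2)$ words.

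## 3 Towards Optimal WSI: A Matching Vocabulary

Now we show that averaging attains the bound. As in Arora et al. (2018), the *induced embedding* $\hat v$ of a word is $A$ times the average of its $T$ context vectors.

**Theorem 2.** *Let $d\ge16$ and $d^{11}\le N\le e^{\sqrt d}$. There are a vocabulary of at most $N$ words and a matrix $A$ such that*

$$|Au(c)-c|\le\frac{L^2}{40d}\quad\text{for every sense }c. \tag{10}$$

*For a word with any number of senses, and windows of length $n\le d/L^2$,*

$$\mathbb E\Big|\hat v-\sum_if_i\,Au(c_i)\Big|^2\le\frac{65\,d^2}{L^2T}. \tag{11}$$

*If $\varepsilon\ge L^2/(20d)$, then for every $c_0$ the task of Theorem 1 can be solved from $\hat v$ once $T\ge520\,d^2/(f^2\varepsilon^2L^2)$.*

*Proof.* Let $k$ be the largest integer with $2(2d)^k\le N$. Then $8\le k\le\sqrt d$ and $L/2\le k\log d\le L$. Alon et al. (1986) construct a list of at most $2(2d)^k$ vectors $z_w\in\{\pm1\}^d$ such that a uniformly random member $z$ has unbiased, $2k$-wise independent coordinates. Set

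$$\eta=\frac{k\log d}{4\sqrt d},\qquad v_w=\eta z_w,\qquad b_w=0,\qquad A=\eta^{-2}I .$$

Then $4/\sqrt d\le\eta$ and $L/(8\sqrt d)\le\eta\le L/(4\sqrt d)$.

For a unit vector $\omega$,

$$\eta\,\langle Au(c),\omega\rangle=\frac{\mathbb E\,\langle z,\omega\rangle e^{\eta\langle z,c\rangle}}{\mathbb E\,e^{\eta\langle z,c\rangle}} .$$

For fully independent signs this ratio equals $\langle\tanh(\eta c),\omega\rangle$, with $\tanh$ applied coordinatewise.

To compare the two cases, expand the exponentials. Terms of degree at most $2k$ in $z$ have equal expectations under the two distributions. Under either one, $\mathbb E\langle z,c\rangle^{2k}\le(2k-1)!!\le k^k$ and $|\langle z,c\rangle|\le\sqrt d$. Hence

$$\sum_{j\ge2k}\frac{\eta^j}{j!}\,\mathbb E|\langle z,c\rangle|^j\le(k/d)^ke^{\eta\sqrt d}\le d^{-k/4}.$$

So the denominators differ by at most $2d^{-k/4}$, and the numerators by at most $2d^{1/2-k/4}$. Both denominators are at least $1$, and the ratio for independent signs is at most $1$ in absolute value. The two ratios therefore differ by at most $4d^{1/2-k/4}$. Using $|\tanh y-y|\le|y|^3/3$,

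$$|Au(c)-c|\le\frac{\eta^2}3+\frac{4d^{1/2-k/4}}\eta\le\frac{L^2}{48d}+\frac1d\le\frac{L^2}{40d}.$$

The last step uses $L\ge11\log16>30$. This proves (10).

For (11), note that $|Av_w|^2=d/\eta^2\le64d^2/L^2$. Given its sense, the average of $Av_w$ over one window has total variance at most $64d^2/(L^2n)$, and its mean has norm at most $2$. Averaging $T/n$ independent windows gives total variance at most $(64d^2/L^2+4n)/T$. This implies (11).

Finally, output $\big(\hat v-(1-f)Au(c_0)\big)/f$. By (11) and Markov's inequality, this is within $\varepsilon/2$ of $Au(c)$ with probability at least $1/2$. By (10), $Au(c)$ is within $\varepsilon/2$ of $c$. ∎

**Relationship to Clustering.** Classical WSI returns to the corpus and clusters the windows of a word. The algorithm above keeps only the single vector $\hat v$. In the range of Theorems 1 and 2, and for this vocabulary, returning to the corpus can save only a constant factor in the worst case. This includes the dependence $1/f^2$ on the rarity of the sense.

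## 4 Failure of Linearity with an Infinite Corpus

The vocabulary of Section 3 obeys (1) because its vectors are shrunk by a factor of order $\log N/\sqrt d$. We now examine what happens without shrinking. Call a vocabulary *isotropic* if $v_w$ has mean $0$ and covariance $I$ under $p=P_0$. Put $\psi(c)=\log\mathbb E_pe^{\langle c,v_w\rangle}$, so that $u=\nabla\psi$ and $\psi(c)=\mathrm{KL}(P_0\|P_c)$.

With infinite text and the context vectors held fixed, the *maximum likelihood embedding* of a word is the unique $v$ with $u(v)=\sum_if_iu(c_i)$. We merge a sense $c$ of frequency $f$ with the void sense $0$, as in the pseudoword experiment of Wilson and Schakel (2015). Call the resulting embedding $v(c,f)$. Assertion (1) predicts $v(c,f)\approx fc$.

**Theorem 3.** *Take any isotropic vocabulary with $\delta:=\log(eN)/\sqrt d\le1/500$.*

*(a) No matrix $A$ satisfies $|Au(c)-c|\le|c|/2$ for all $|c|\le\delta$.*

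*(b) Some sense $c$ with $\psi(c)=1$ has $|v(c,f)|>|fc|/(4\delta)$ at $f=2\delta$.*

*(c) Some sense $c$ with $\psi(c)=1$ has $|\cos\angle(v(c,f),c)|\le500\,\delta$ for all sufficiently small $f>0$.*

*Proof.* Put $\ell_w=\log(e/p_w)$ and $L_1=\log(eN)$. Concavity of $\log^2(ey)$ on $y\ge1$ gives $\sum_wp_w\ell_w^2\le L_1^2$. Since $\sum_wp_w|v_w|^2=d$, some word has $\delta|v_w|\ge\ell_w$. For this word, $\psi(\delta v_w/|v_w|)\ge1$.

Let $c_*$ be a shortest vector with $\psi(c_*)=1$, and put $r=|c_*|\le\delta$. Convexity gives $\langle u(c_*),c_*\rangle\ge1$, so $|u(c_*)|\ge1/\delta$.

(a) Letting $c\to0$ would force $\|A-I\|\le1/2$. Then $|Au(c_*)|\ge1/(2\delta)>3|c_*|/2$, a contradiction.

(b) If $|v|\le r/2$, then Cauchy–Schwarz and isotropy give $|u(v)|\le e^{\psi(2v)/2}\le\sqrt e<2$. At $f=2\delta$ we have $|fu(c_*)|\ge2$. Hence $|v(c_*,f)|>r/2=|fc_*|/(4\delta)$.

(c) We first find $y$ with

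$$\psi(\pm y)\le1,\qquad r/(40\delta)\le|y|\le r/(10\delta). \tag{12}$$

Since $\psi\le1$ on the ball of radius $r$, every word has $r|v_w|\le\ell_w$. Take $y=rG/(20L_1)$ with $G$ standard Gaussian. Then $\langle y,v_w\rangle$ has standard deviation at most $\ell_w/(20L_1)$. The following three events hold together with positive probability.

- Over words with $\ell_w\le4L_1$, the sum of $p_w(\cosh\langle y,v_w\rangle-1)$ is at most $0.2$. Its mean is at most $e^{0.02}-1$, so this fails with probability at most $0.11$.
- Every word has $|\langle y,v_w\rangle|\le\ell_w/2$. This fails with probability at most $2Ne^{-50L_1^2}$.
- We have $\sqrt d/2\le|G|\le2\sqrt d$. By Chebyshev's inequality this fails with probability at most $4/d$.

On the second event, the words with $\ell_w>4L_1$ contribute at most $Ne^{1-2L_1}\le0.1$ to $\mathbb E_p\cosh\langle y,v_w\rangle$. So this expectation is at most $1.3<e/2$, and (12) follows.

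Let $\omega=c_*/r$. The convex set $\{\psi\le1\}$ contains the ball of radius $r$ and has $c_*$ on its boundary. It therefore lies in the halfspace $\langle\cdot,\omega\rangle\le r$. In particular $\langle y,\omega\rangle\ge-r$. Hence there is $s\in[0,3r/2]$ for which $c=y/2+s\omega$ has $\psi(c)=1$. By (12), $r/(160\delta)\le|c|\le1$.

Convexity gives $\langle u(c),y\rangle\le\langle u(c),c\rangle$, and so

$$0<\langle u(c),c\rangle\le\tfrac12\langle u(c),c\rangle+\tfrac32r\,|u(c)| .$$

Thus $0<\cos\angle(u(c),c)\le3r/|c|\le480\,\delta$. Since $\nabla^2\psi(0)=I$, the inverse function theorem gives $v(c,f)=fu(c)+o(f)$. This proves (c). ∎

**Note.** When $\log N=o(\sqrt d)$, part (c) rules out (1) with any coefficients, since the embedding is nearly orthogonal to the span of the senses. This does not contradict Arora et al. (2018), whose theorems are conditional on their partition function assumption. It shows that isotropy cannot replace that assumption.

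## 5 Conclusions

In the log-linear model with bounded senses and short windows, the best worst-case cost of recovering a sense has been shown to be $\Theta\big(d^2/(f^2\varepsilon^2\log^2N)\big)$ context words. This holds for $d^{11}\le N\le e^{\sqrt d}$ and $\log^2N/(20d)\le\varepsilon\le\varepsilon_0$. Linear superposition attains this cost on a suitable vocabulary, and no other word vectors or algorithm can improve its order.

The results concern the hardest senses, and the constants are too large to give predictions at $d=300$. Whether natural senses lie near the uninformative points of Section 2 is an empirical question left open.
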